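\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{glue}{Gluing Procedure}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\bh}{\mathbf h}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\renewcommand{\labelenumi}{\roman{enumi}.}

\title{Global energy bounds for multivariate iterative Potts minimization
-- constants independent of the grid size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Potts model is used to reconstruct and segment an image from indirect
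data in one step. Iterative Potts minimization treats it by keeping one copy
of the image per direction and solving only univariate problems. Its known
analysis yields local minimizers, whose energy can be arbitrarily far from
the optimum. We prove global bounds. The key is a gluing theorem: copies which
are close to each other, and each of which has few jumps in its own direction,
are close to a single image with few jumps in all directions. The constants do
not depend on the grid size, and the image is computed in near-linear time.
Hence, for every forward operator, the quadratic penalty relaxation determines
the optimal Potts energy up to a constant factor. If the normal operator has
condition number $\kappa$, the glued iterates reach the global minimum up to a
factor $O(\kappa^2)$ from any starting point, and this order is sharp. A
variant covers operators with a kernel. Finally, the full sequence of the
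associated penalty method converges for every operator, and with a safeguard
its limit inherits the global bounds.
\end{abstract}

\noindent{\it Keywords}: Potts model, piecewise constant Mumford-Shah model,
directional splitting, quadratic penalty relaxation, approximation guarantees,
inverse problems.

\smallskip
\noindent{\it AMS subject classifications.} 94A08, 68U10, 65K10, 90C26, 68W25.

\section{Introduction}

In tomography and microscopy, the object under study often consists of a few
homogeneous regions, and their boundaries are the information of interest.
The data show the object only through a measurement operator $A$ and are noisy.
The piecewise constant Mumford-Shah model \cite{MS}, or Potts model, estimates
the regions and their values simultaneously by minimizing
\[
  \|Au-f\|_2^2+\gamma\,\|\nabla u\|_0 .
\]
The last term is the size of the jump set of $u$, weighted by $\gamma>0$.
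The discrete problem is NP-hard \cite{BVZ,SWD}. An exception is the univariate
case with $A=\mathrm{id}$, which dynamic programming solves exactly \cite{FKLW}.

Kiefer, Storath and Weinmann \cite{KSW}, extending \cite{WS}, exploit this
exception. They assign a copy $u_s$ of the image to each direction of the
discretization, count the jumps of $u_s$ in that direction only, and couple the
copies by a quadratic penalty with parameter $\rho$. A forward-backward step
for this relaxation then consists of univariate problems. Their main results
are the following. For fixed $\rho$, the iteration converges to a local
minimizer of the relaxation \cite[Theorem~4]{KSW}. Copies at mutual distance
$\varepsilon$ can be projected to a feasible image at distance at most
$\varepsilon|\Omega|/4$, where $|\Omega|$ is the number of pixels
\cite[Theorem~5]{KSW}. For $\rho\to\infty$, cluster points are local minimizers
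of the Potts energy, and they exist if $A$ is lower bounded
\cite[Theorem~7]{KSW}.

Local minimality says little here, because the least squares fit on
\emph{any} partitioning is a local minimizer. For $A=\mathrm{id}$ this includes
both the noisy image itself and its mean value. The obstacle to a global
statement is geometric. The jumps of the different copies need not fit together
to form the boundaries of segments, so it is not clear that a small relaxed
energy implies the existence of any image with small Potts energy. In this
paper we remove this obstacle.

\paragraph{Existing guarantees for the Potts problem and related problems.}
We begin with $A=\mathrm{id}$. For finitely many labels, graph cuts \cite{BVZ}
and the rounding of convex relaxations \cite{KT,LLS} approximate the optimal
energy within a factor of two. Fan and Guan \cite{FG} treat real values by
discretizing the range. These methods use that the data term is a sum over
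pixels, and they solve problems on the whole grid.

For general $A$, Xu and Fan \cite{XF} combine gradient steps with graph cuts
and a decreasing jump penalty. They bound the reconstruction error under a
restricted isometry condition. Xu, Fan and Negahban \cite{XFN} allow arbitrary
restricted condition numbers. They project onto signals with few jumps along a
spanning tree, and they control the error of the estimate but not its number
of jumps on the grid. For random designs, these two papers need fewer
measurements than our Theorem~\ref{thm:main} does, since our step size involves
the full norm of $A$. Neither paper concerns the directional splitting.

For directional splittings, we know only of convergence results
\cite{SWFU,KSW}. Penalty decomposition methods \cite{LZ} and recent methods for
composite $\ell^0$ problems \cite{BTW,RX,ZXQ} have likewise been analyzed with
respect to convergence and stationarity. To our knowledge, no bound which is
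uniform in the grid size was available either for the gap of the relaxation of
\cite{KSW} or for the energy reached by the iteration.

Our gluing theorem resembles the Poincar\'e inequality in $SBV$ \cite{DCL} and
Friedrich's planar piecewise Korn inequality \cite{Fr}, where a partition is
paid for by the jump set. Those results assume a bound on a derivative. Here
only the $\ell^2$ distance between the copies is available.

\paragraph{Contributions.}
We obtain three results: \emph{(i)} a gluing theorem, which shows that the
relaxation loses only a constant factor; \emph{(ii)} global energy bounds for
iterative Potts minimization; \emph{(iii)} examples which delimit these bounds.

In \emph{(i)}, the factor $|\Omega|/4$ of \cite[Theorem~5]{KSW} becomes a
constant, while the number of jumps grows at most by a constant factor. There
is no logarithmic loss. The result holds in every dimension and for any number
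of channels.

In \emph{(ii)}, we keep the iteration of \cite{KSW} and replace only the final
projection. For every $A$ we obtain an optimality inequality against all
competitors. For lower bounded $A$ we reach the global minimum up to a factor
$O(\kappa^2)$ at a linear rate. With a decreasing jump penalty, a lower bound
on images with few jumps suffices. For the penalty method we prove convergence
of the whole sequence without any assumption on $A$. This covers the geometric
parameter sequences suggested in \cite{KSW}, where such convergence was
observed numerically.

In \emph{(iii)}, we show that the order $\kappa^2$ is attained, that no fixed
$\rho$ closes the relaxation gap, and that the projection of \cite{KSW} can
lose a factor of order $|\Omega|^{1/2}$. The constants in our upper bounds are
large, and we have not tried to optimize them.

\paragraph{Organization of the paper.}
Section~\ref{sec:alg} recalls the iterative schemes and introduces the gluing
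procedure. Section~\ref{sec:analysis} states and proves the theorems.
Section~\ref{sec:examples} contains the examples, and
Section~\ref{sec:conclusion} concludes.

\section{Iterative Potts minimization with a gluing step}\label{sec:alg}

\subsection{Discretization}

Let $d\ge2$ and $\Omega=\prod_{s=1}^d\{0,\dots,n_s-1\}$. An image is a map
$v:\Omega\to\R^r$. We write $|\cdot|$ for the Euclidean norm on $\R^r$ and for
cardinalities, and $\|\cdot\|$ for $\ell^2$ norms and the induced operator norm.
We fix nonzero directions $a_1,\dots,a_S\in\mathbb Z^d$, the first $d$ of which
are the unit vectors, and weights $\omega_s>0$. This includes the neighborhood
systems listed in \cite{KSW}. Let $J_s(v)$ be the number of pairs
$\{x,x+a_s\}\subset\Omega$ on which $v$ is not constant, and let $J_s(v;E)$
count only the pairs contained in $E$. For a linear operator $A\neq0$ on images
and data $f$, the Potts energy is
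\[
 P_\gamma(v)=\|Av-f\|^2+\gamma J(v),\qquad J(v)=\sum_{s=1}^S\omega_sJ_s(v).
\]
It attains its minimum, since there are finitely many jump sets and each leads
to a least squares problem.

For a tuple $\bu=(u_1,\dots,u_S)$ of images we put
\[
 G(\bu)=\frac1S\sum_s\|Au_s-f\|^2,\quad
 q(\bu)=\sum_{s<s'}c_{s,s'}\|u_s-u_{s'}\|^2,\quad
 J(\bu)=\sum_s\omega_sJ_s(u_s).
\]
Here $c_{s,s'}\ge0$, and the pairs with $c_{s,s'}>0$ are assumed to form a
connected graph on $\{1,\dots,S\}$. The jumps counted by $J(\bu)$ are the
\emph{directional jumps} of $\bu$. The relaxation of \cite{KSW} is
\[
 P_{\gamma,\rho}(\bu)=F_\rho(\bu)+\gamma J(\bu),\qquad F_\rho=G+\rho q .
\]
With $\iota v=(v,\dots,v)$ we have $P_{\gamma,\rho}(\iota v)=P_\gamma(v)$. We
write the quadratic part of $F_\rho$ as
$\|B\bu\|^2=\frac1S\sum_s\|Au_s\|^2+\rho q(\bu)$. We fix $\theta>1$ and a number
$\alpha$ with $q(\bu)\le\alpha\|\bu\|^2$, and we set
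\[
 L^2=L_\rho^2=\theta\,(\|A\|^2/S+\alpha\rho)\ \ge\ \theta\|B\|^2 .
\]
Throughout, $C,C_0,C_1$ denote constants which depend only on $d$, the $a_s$,
$\omega_s$, $c_{s,s'}$, and on $\alpha,\theta$. In particular, they do not
depend on $\Omega,r,A,f,\gamma$ or $\rho$. The value of $C$ may change from
line to line.

\subsection{The iterative schemes}

A \emph{step} maps $\bu$ to
\begin{equation}\label{eq:step}
 \bu^+\in\argmin_{\bv}\ \|\bv-\bh\|^2+\frac{\gamma}{L^2}J(\bv),
 \qquad \bh=\bu-\frac1{2L^2}\nabla F_\rho(\bu).
\end{equation}
This problem splits into univariate Potts problems along the lines with
directions $a_s$. Ties may be broken arbitrarily. We call $\bu$ a fixed point
if $\bu^+=\bu$ is admissible in \eqref{eq:step}. The following two schemes are
due to \cite{KSW}.

\begin{algo}\label{alg:1}
Fix $\rho>0$ and $\bu^{(0)}$. Obtain $\bu^{(n+1)}$ from $\bu^{(n)}$ by
\eqref{eq:step}.
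\end{algo}

\begin{algo}\label{alg:2}
Fix a starting tuple, an increasing positive sequence $\rho_k\to\infty$ and
tolerances $\delta_k>0$. In stage $k=0,1,\dots$, continue from the current tuple
with $\rho=\rho_k$. Perform a finite positive number of steps, the last of which
satisfies $\|u_s^+-u_s\|\le\delta_k/L$ for all $s$. Call the result $\bu^{[k]}$.
\end{algo}

The stopping condition can always be met, by \eqref{eq:surr} below. In
\cite{KSW} the copies must also pass a closeness test before a stage ends. We do
not use this test, and our analysis covers every run with finite stages. We
also allow a safeguard taken from Lu and Zhang \cite{LZ}. Given a
\emph{reference image} $w_0$, it resets the tuple to $\iota w_0$ at the
beginning of stage $k$ if its energy $P_{\gamma,\rho_k}$ exceeds $P_\gamma(w_0)$.

\subsection{A non-iterative procedure for gluing the copies}\label{sec:glue}

The procedure has two phases. It first cuts $\Omega$ into pieces on which a
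bounded number of values describes the copies well. It then separates these
values within each piece by majority votes, using coarser votes for smaller
contrasts.

\paragraph{Boxes.}
For $0\le k\le\bar k=\lceil\log_2|\Omega|\rceil$ let
\[
 \ell_{k,s}=\min(2^k,n_s),\qquad V_k=\prod_{s\le d}\ell_{k,s},\qquad t_k=2^{-k/2}.
\]
Cut $\{0,\dots,n_s-1\}$ just before each multiple of $2^k$ in $(0,n_s-2^k]$.
The resulting intervals have lengths in $[\ell_{k,s},2\ell_{k,s})$. Their
products are the \emph{boxes of level $k$}. These partitions of $\Omega$ are
nested. Level $0$ consists of single pixels, and level $\bar k$ of $\Omega$
alone. Boxes of different levels are regarded as different, and $k(Q)$ is the
level of $Q$.

Let $Q^*$ be the set of pixels within $\ell^\infty$ distance $2^{k(Q)+2}$ of $Q$.
Each pixel lies in at most $10^d$ of the sets $Q^*$ of a given level. For
$E\subset\Omega$, let $\partial E$ be the set of nearest neighbor edges between
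$E$ and $\Omega\setminus E$. If a box of level $k$ has a neighbor in some
direction, its side in that direction is at least $2^k$. Hence
\begin{equation}\label{eq:box}
 |Q|\le2^dV_{k(Q)},\qquad|\partial Q|\le2d\,2^{-k(Q)}|Q| .
\end{equation}

\paragraph{Runs and blocks.}
Given $\bu$, we put
\[
 v=u_1,\qquad g(x)=\max_{s\le d}|u_s(x)-v(x)|,\qquad N=\sum_{s\le d}J_s(u_s).
\]
An \emph{$s$-run} is a maximal interval in direction $a_s$ on which $u_s$ is
constant. For $s\le d$, it is \emph{short} at level $k$ if it has fewer than
$\ell_{k,s}$ pixels. At level $k$ we cut every $s$-run which is not short into
\emph{$s$-blocks} with lengths in $[\ell_{k,s},2\ell_{k,s})$. A short run is a
block by itself. The operator $T_{k,s}$ replaces a function by its means over
the $s$-blocks.

\begin{glue}
If $g=0$, return $\hat u=v$. Otherwise, if $N=0$, return the mean of $v$ as a
constant image. In the remaining case, scale $\bu$ such that
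\begin{equation}\label{eq:norm}
 \|g\|^2=N,
\end{equation}
carry out the following steps, and undo the scaling.
\begin{itemize}
\item[1.] \emph{Exceptional pixels.} Put $X_0=\emptyset$. For
$1\le k\le\bar k$, let $Y_k$ be the set of pixels which satisfy $g(x)>t_k$ or lie
in a run that is short at level $k$. Put
\[
 p_k=1_{Y_k}+\sum_{s=1}^dT_{k,1}\cdots T_{k,s}1_{Y_k},\qquad X_k=\{p_k>1/2\}.
\]
\item[2.] \emph{Pieces.} Select each box $Q$ of level $k<\bar k$ with
$|X_{k+1}\cap Q^*|\ge V_k/2$, and select the box of level $\bar k$. Assign each
pixel to the selected box of lowest level which contains it. Let $E_Q$ be the
set of pixels assigned to $Q$. Apply steps 3--5 to each nonempty $E_Q$, with
$k=k(Q)$.
\item[3.] \emph{Labels.} Choose a maximal subset $M_Q$ of $v(Q^*\setminus X_k)$
whose elements have mutual distances greater than $4dt_k$. Fix a nearest point
map $\pi_Q:\R^r\to M_Q$ and a minimum spanning tree of $M_Q$.
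\item[4.] \emph{Votes.} For each tree edge $b$, of length $\lambda_b$, let
$\chi_b:M_Q\to\{0,1\}$ be the indicator of one of the two components obtained by
deleting $b$. Put $\varphi_b=\chi_b\circ\pi_Q\circ v$ on $E_Q$ and $\varphi_b=0$
on $Q\setminus E_Q$. Let $j\ge0$ be the least integer with $2^j\lambda_b^2\ge1$.
On each box of level $j$ in $Q$, let $\tilde\varphi_b$ be a most frequent value
of $\varphi_b$.
\item[5.] \emph{Averaging.} Group the pixels of $E_Q$ into \emph{cells}
according to the vector $(\tilde\varphi_b(x))_b$. On each cell, let $\hat u$ be
the mean of $v$.
\end{itemize}
\end{glue}

In step 4 we have $j\le k$ because $\lambda_b>t_k$. Lemma~\ref{lem:labels} shows
that $M_Q$ is not empty. From now on, a hat denotes the output of this procedure.

\section{Analysis}\label{sec:analysis}

\subsection{Analytic results}

Our first result applies to arbitrary tuples, not only to the output of an
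algorithm.

\begin{theorem}\label{thm:glue}
The gluing procedure takes $O(r|\Omega|\log(2|\Omega|))$ arithmetic operations.
For every tuple $\bu$, its output $\hat u$ has the following properties.
\begin{enumerate}
\item We have
\begin{equation}\label{eq:glue}
 J(\hat u)\le C_0J(\bu),\qquad \|\iota\hat u-\bu\|^2\le C_0\,q(\bu).
\end{equation}
\item For all $A,f,\gamma$ and all $\rho\ge\|A\|^2$ we have
$P_\gamma(\hat u)\le CP_{\gamma,\rho}(\bu)$. In particular,
\[
 \min P_{\gamma,\rho}\le\min P_\gamma\le C\min P_{\gamma,\rho}.
\]
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:labels} and~\ref{sec:votes}. For
$A=\mathrm{id}$ we have $q(\bu)=q(\bu-\iota f)\le\alpha SG(\bu)$. Taking
$\rho=1$, we see that the multivariate Potts minimum is then comparable to the
sum of the univariate Potts minima over all lines.

We come to the main result, which is proved in Section~\ref{sec:global}.

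\begin{theorem}\label{thm:main}
Consider Algorithm~\ref{alg:1} with $\rho\ge\|A\|^2$. For $c>0$ put
$\kappa=\rho/c^2$ and $K=C_1\kappa^2$.
\begin{enumerate}
\item Let $A$ be arbitrary, and let $\bu$ be a fixed point, for instance the
limit of the iterates. Then
\[
 P_\gamma(\hat u)\le C\big(P_\gamma(w)+\rho\|w-\hat u\|^2\big)
 \qquad\text{for every image }w .
\]
\item Suppose that $\|Aw\|\ge c\|w\|$ for all $w$. Then, for every starting
point and every $n$,
\[
 P_\gamma(\hat u^{(n)})\le C\Big(K\min P_\gamma
 +\big(1-\tfrac1K\big)^nP_{\gamma,\rho}(\bu^{(0)})\Big).
\]
If all copies start at the least squares solution, then
$P_\gamma(\hat u^{(n)})\le C\kappa\min P_\gamma$ for all $n\ge1$.
\item Let $m>0$ satisfy $\gamma m\ge\min P_\gamma$. Suppose only that
$\|Aw\|\ge c\|w\|$ for all $w$ with $J(w)\le3C_0Km$. Start at $\bu^{(0)}=0$, and
compute $\bu^{(n+1)}$ with $\gamma$ replaced by
\[
 \gamma_n=\max\Big\{\gamma,\ \big(1-\tfrac1{2K}\big)^n\frac{\|f\|^2}{2Km}\Big\}.
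\]
Then, for every $n$,
\[
 P_\gamma(\hat u^{(n)})\le C\Big(K\min P_\gamma
 +\big(1-\tfrac1{2K}\big)^n\|f\|^2\Big).
\]
\end{enumerate}
\end{theorem}

For $\rho=\|A\|^2$ and the best $c$, the number $\kappa$ in \emph{ii.}\ is the
condition number of $A^TA$. The hypothesis in \emph{iii.}\ only involves images
with few jumps in all directions together. So $A$ may annihilate a stripe
pattern, although such a pattern costs one of the copies no jump at all.

The last theorem concerns the penalty method. Its proof is in
Section~\ref{sec:penalty}.

\begin{theorem}\label{thm:penalty}
Let $A$ be arbitrary. Consider Algorithm~\ref{alg:2}, with or without safeguard,
where $\sup_k\rho_{k+1}/\rho_k<\infty$ and $\delta_k\sqrt{\rho_k}\to0$.
\begin{enumerate}
\item The directional jump sets are eventually constant. The whole sequence
$\bu^{[k]}$ converges to $\iota u^*$, where $u^*$ is a local minimizer of
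$P_\gamma$. Moreover,
$\|\bu^{[k]}-\iota u^*\|=O(\rho_k^{-1}+\delta_k\sqrt{\rho_k})$, with a constant
which depends on the problem and on the run.
\item With the safeguard, $P_\gamma(u^*)\le P_\gamma(w_0)$. In particular, if
$w_0$ is one of the images in Theorem~\ref{thm:main}, then the bound stated there
holds for $P_\gamma(u^*)$.
\end{enumerate}
\end{theorem}

The two conditions on the parameters and the fixed margin $\theta$ are not
imposed in \cite[Theorem~7]{KSW}. The conditions hold for the choice
$\rho_k=\tau^k\rho_0$, $\delta_k=\tau^{-k}\delta_0$ with $\tau>1$ suggested there.

\subsection{Estimates on exceptional pixels and labels}\label{sec:labels}

In this subsection we assume $N\ge1$ and \eqref{eq:norm}. We first show that few
pixels are exceptional, and that every other pixel nearly shares its value with
a fixed proportion of its surroundings. Let
\[
 W_k(x)=\{y\in\Omega:\ |y-x|_\infty\le2^{k+1},\ |v(y)-v(x)|\le2dt_k\}.
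\]

\begin{lemma}\label{lem:exc}
We have $\sum_k2^{-k}|X_k|\le12(d+1)N$. If $x\notin X_k$, then
$|W_k(x)|\ge V_k/2$.
\end{lemma}

\begin{proof}
For a pixel $x$, the sum of $2^{-k}$ over all $k$ with $g(x)>t_k$ is at most
$2g(x)^2$. A run which is short at some level is not a full line, so it borders
a jump. Hence there are at most $2N$ such runs. For each such run $I$, the sum of
$2^{-k}|I|$ over all $k$ with $2^k>|I|$ is at most $2$. Therefore
\[
 \sum_k2^{-k}|Y_k|\le2\|g\|^2+4N=6N .
\]
Each $T_{k,s}$ preserves sums over $\Omega$. Thus $\sum_xp_k(x)=(d+1)|Y_k|$ and
$|X_k|\le2(d+1)|Y_k|$. This proves the first claim.

The second claim is clear for $k=0$, since $x\in W_0(x)$ and $V_0=1$. For $k\ge1$,
consider the random path $Z_0=x,Z_1,\dots,Z_d$, where $Z_s$ is drawn uniformly
from the $s$-block containing $Z_{s-1}$. The expected number of indices $s$ with
$Z_s\in Y_k$ is $p_k(x)\le1/2$. So the path avoids $Y_k$ with probability at least
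$1/2$.

A path avoiding $Y_k$ uses no short run, so its probability is at most $1/V_k$.
Since step $s$ changes only coordinate $s$, a path is determined by its endpoint.
Hence the paths avoiding $Y_k$ have at least $V_k/2$ distinct endpoints. Along
such a path $u_s(Z_s)=u_s(Z_{s-1})$, so that
\[
 |v(Z_s)-v(Z_{s-1})|\le g(Z_s)+g(Z_{s-1})\le2t_k .
\]
All blocks have fewer than $2^{k+1}$ pixels. So the endpoints lie in $W_k(x)$.
\end{proof}

\begin{lemma}\label{lem:pieces}
With sums over the selected boxes, we have
\[
 \sum_Q2^{-k(Q)}|Q|\le CN,\qquad\sum_Q|\partial E_Q|\le CN .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:box}, a selected box of level $k<\bar k$ satisfies
$|Q|\le2^{d+1}|X_{k+1}\cap Q^*|$. By the bounded overlap of the $Q^*$, level $k$
contributes at most $C2^{-k}|X_{k+1}|$ to the first sum. Level $\bar k$ contributes
at most $1\le N$. So Lemma~\ref{lem:exc} gives the first estimate.

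Let $x\in E_Q$ and $y\in E_{Q'}$ be neighbors, where $Q\ne Q'$ and
$k(Q)\le k(Q')$. Then $y\notin Q$ by the assignment rule, so $\{x,y\}\in\partial Q$.
Hence $\sum_Q|\partial E_Q|\le2\sum_Q|\partial Q|$, and \eqref{eq:box} gives the
second estimate.
\end{proof}

For $x\in E_Q$ we put $\zeta(x)=\dist(v(x),M_Q)$.

\begin{lemma}\label{lem:labels}
If $E_Q\ne\emptyset$, then $1\le|M_Q|\le m_0:=2\cdot14^d$. Moreover,
$\|\zeta\|^2\le CN$.
\end{lemma}

\begin{proof}
Let $k=k(Q)$. For each label choose a pixel $y\in Q^*\setminus X_k$ at which $v$
takes this value. The corresponding sets $W_k(y)$ are disjoint, because the
labels are more than $4dt_k$ apart. Each has at least $V_k/2$ elements. They all
lie within distance $6\cdot2^k$ of $Q$, hence in a rectangular set with sides at
most $\min(14\cdot2^k,n_s)\le14\ell_{k,s}$. This gives $|M_Q|\le m_0$.

Now let $x\in E_Q$, and let $j$ be the largest index with $j\le k$ and
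$x\notin X_j$. It exists because $X_0=\emptyset$. Starting with $y_j=x$, we
construct pixels $y_j,\dots,y_k$ such that
\[
 y_i\notin X_i,\qquad|y_i-x|_\infty\le2^{i+1},\qquad
 y_{i+1}\in W_i(y_i)\quad\text{for }i<k .
\]
Suppose that $y_i$ is given and $i<k$. Let $R$ be the box of level $i$ containing
$x$. All points of $W_i(y_i)$ are within distance $2^{i+2}$ of $x$, so
$W_i(y_i)\subset R^*$. Since $x\in E_Q$, the box $R$ is not selected. Thus
\[
 |X_{i+1}\cap R^*|<V_i/2\le|W_i(y_i)|,
\]
and we can choose $y_{i+1}\in W_i(y_i)\setminus X_{i+1}$.

The last pixel $y_k$ lies in $Q^*\setminus X_k$. So $M_Q\neq\emptyset$, and the
maximality of $M_Q$ yields
\[
 \zeta(x)\le2d\sum_{i=j}^{k-1}t_i+4dt_k\le C2^{-j/2}.
\]
By the choice of $j$, either $j=k$ or $x\in X_{j+1}$. Summing over all pixels and
using Lemmas~\ref{lem:exc} and~\ref{lem:pieces}, we obtain
\[
 \|\zeta\|^2\le C\sum_{Q\text{ selected}}2^{-k(Q)}|Q|
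 +C\sum_{j<\bar k}2^{-j}|X_{j+1}|\le CN.\qedhere
\]
\end{proof}

\subsection{Majority votes and the gap of the relaxation}\label{sec:votes}

The next lemma uses the coordinate replacement argument familiar from the
Efron-Stein inequality \cite{ES}.

\begin{lemma}\label{lem:minority}
Let $R\subset\Omega$ be a product of intervals with lengths $l_1,\dots,l_d$, and
let $\varphi,\psi_1,\dots,\psi_d:R\to\{0,1\}$. Put
$\mu(R)=\min_{i\in\{0,1\}}|\{x\in R:\varphi(x)=i\}|$. Then
\[
 \mu(R)\le\sum_{s\le d}\big(2\|\varphi-\psi_s\|_{\ell^1(R)}+l_sJ_s(\psi_s;R)\big).
\]
\end{lemma}

\begin{proof}
Let $Z_0$ and $Z_d$ be independent and uniform in $R$. Let $Z_s$ have the first
$s$ coordinates of $Z_d$ and the remaining coordinates of $Z_0$. Each $Z_s$ is
uniform in $R$. The points $Z_{s-1}$ and $Z_s$ lie on a common line with direction
$a_s$, which is uniform among the $|R|/l_s$ such lines. Hence
\[
 \Pr\big(\varphi(Z_{s-1})\ne\varphi(Z_s)\big)
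 \le\frac{2\|\varphi-\psi_s\|_{\ell^1(R)}+l_sJ_s(\psi_s;R)}{|R|}.
\]
With $p=\mu(R)/|R|\le1/2$ we have
$\Pr(\varphi(Z_0)\ne\varphi(Z_d))=2p(1-p)\ge p$. Summing over $s$ gives the claim.
\end{proof}

Assume again $N\ge1$ and \eqref{eq:norm}. For a nonempty piece we put
\[
 \Lambda_Q=\sum_{x\in E_Q}(\zeta(x)+g(x))^2+\sum_{s\le d}J_s(u_s;E_Q)+|\partial E_Q| .
\]
The pieces are disjoint. So Lemmas~\ref{lem:pieces} and~\ref{lem:labels} give
\begin{equation}\label{eq:budget}
 \sum_Q\Lambda_Q\le CN .
\end{equation}

\begin{lemma}\label{lem:vote}
For each edge $b$ of the tree on $M_Q$,
\[
 \lambda_b^2\|\varphi_b-\tilde\varphi_b\|_{\ell^1(Q)}\le C\Lambda_Q,\qquad
 \sum_{s\le d}J_s(\tilde\varphi_b;Q)\le C\Lambda_Q .
\]
\end{lemma}

\begin{proof}
For $s\le d$, put $\psi_s=\chi_b\circ\pi_Q\circ u_s$ on $E_Q$ and $\psi_s=0$ on
$Q\setminus E_Q$. On $E_Q$ we have $|\pi_Q\circ u_s-u_s|\le\zeta+g$, and hence
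$|\pi_Q\circ u_s-\pi_Q\circ v|\le2(\zeta+g)$. Two labels on different sides of $b$
have distance at least $\lambda_b$, since otherwise exchanging $b$ for the edge
between them would shorten the tree. Furthermore, a jump of $\psi_s$ is a jump of
$u_s$ inside $E_Q$ or belongs to $\partial E_Q$. Consequently,
\begin{equation}\label{eq:psi}
 \lambda_b^2\|\varphi_b-\psi_s\|_{\ell^1(Q)}\le4\Lambda_Q,\qquad
 J_s(\psi_s;Q)\le\Lambda_Q .
\end{equation}

Let $j$ be as in step 4. If $j=0$, then $\tilde\varphi_b=\varphi_b$ and the first
claim is trivial. If $j\ge1$, then $2^j\lambda_b^2<2$. We sum
Lemma~\ref{lem:minority} over the boxes of level $j$ in $Q$ and get
\[
 \|\varphi_b-\tilde\varphi_b\|_{\ell^1(Q)}
 \le\sum_{s\le d}\big(2\|\varphi_b-\psi_s\|_{\ell^1(Q)}+2^{j+1}J_s(\psi_s;Q)\big).
\]
Together with \eqref{eq:psi}, this gives the first claim.

For any $j\ge0$, the function $\tilde\varphi_b$ jumps only between adjacent boxes
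$R,R'$ of level $j$ with different votes. Their union is a product of intervals
with lengths at most $2^{j+2}$, and $\mu(R\cup R')\ge\min(|R|,|R'|)/2$. The number
of edges between them is at most $2^{-j}\min(|R|,|R'|)\le2^{1-j}\mu(R\cup R')$.
Each box belongs to at most $2d$ such pairs. Lemma~\ref{lem:minority} therefore
yields
\[
 \sum_{s\le d}J_s(\tilde\varphi_b;Q)\le2d\,2^{1-j}\sum_{s\le d}
 \big(2\|\varphi_b-\psi_s\|_{\ell^1(Q)}+2^{j+2}J_s(\psi_s;Q)\big).
\]
Since $2^{-j}\le\lambda_b^2$, the second claim follows from \eqref{eq:psi}.
\end{proof}

These lemmas combine to give the gluing theorem.

\begin{proof}[Proof of Theorem~\ref{thm:glue}]
We first show that
\begin{equation}\label{eq:core}
 \sum_{s\le d}J_s(\hat u)\le CN,\qquad\|\hat u-v\|^2\le C\|g\|^2 .
\end{equation}
This is clear if $g=0$. If $N=0$, take the points $Z_s$ from the proof of
Lemma~\ref{lem:minority} with $R=\Omega$. Then $u_s(Z_{s-1})=u_s(Z_s)$, and so
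$|v(Z_0)-v(Z_d)|\le2\sum_{s=0}^dg(Z_s)$. Squaring and taking expectations gives
\eqref{eq:core}.

In the remaining case we may assume \eqref{eq:norm}, since \eqref{eq:core} is
invariant under scaling. A jump of $\hat u$ between nearest neighbors either
separates two pieces or is a jump of some $\tilde\varphi_b$. Each tree has fewer
than $m_0$ edges. So Lemma~\ref{lem:vote} and \eqref{eq:budget} give the first
estimate in \eqref{eq:core}.

For $x\in E_Q$, let $\epsilon(x)$ be the largest $\lambda_b$ with
$\varphi_b(x)\ne\tilde\varphi_b(x)$, and let $\epsilon(x)=0$ if there is no such
$b$. By Lemma~\ref{lem:vote} and \eqref{eq:budget}, $\|\epsilon\|^2\le CN$. Fix a
cell in $E_Q$, and let $x_0$ minimize $\epsilon$ on it. Let $x$ be any pixel of the
cell, and let $b$ lie on the tree path from $\pi_Q(v(x))$ to $\pi_Q(v(x_0))$. Then
$\varphi_b(x)\ne\varphi_b(x_0)$, whereas $\tilde\varphi_b(x)=\tilde\varphi_b(x_0)$.
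Hence $\lambda_b\le\max(\epsilon(x),\epsilon(x_0))=\epsilon(x)$. It follows that
\[
 |v(x)-\pi_Q(v(x_0))|\le\zeta(x)+m_0\,\epsilon(x).
\]
The mean is the best constant approximation on the cell. Thus
$\|\hat u-v\|^2\le\|\zeta+m_0\epsilon\|^2\le CN$, which proves \eqref{eq:core}.

For $s>d$, fix a monotone lattice path from $0$ to $a_s$. If $x$ and $x+a_s$ lie
in $\Omega$, so does the path translated by $x$. Hence
$J_s(\hat u)\le|a_s|_1\sum_{i\le d}J_i(\hat u)$. Since the coupling graph is
connected, $\|g\|^2\le\sum_{s\le S}\|u_s-v\|^2\le Cq(\bu)$. With these two
estimates, \eqref{eq:core} implies \eqref{eq:glue}.

Assertion \emph{ii.}\ follows from \eqref{eq:glue} and from
\begin{equation}\label{eq:data}
 \|A\hat u-f\|^2\le2G(\bu)+\tfrac2S\|A\|^2\|\iota\hat u-\bu\|^2\le CF_\rho(\bu).
\end{equation}

Finally, steps 1 and 2 take $O(r|\Omega|)$ operations per level. Since
$|M_Q|\le m_0$, a greedy choice of the labels and steps 4 and 5 take $O(r|Q^*|)$
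operations per selected box. By bounded overlap, this is again $O(r|\Omega|)$ per
level.
\end{proof}

\subsection{Global bounds for Algorithm~\ref{alg:1}}\label{sec:global}

After multiplication by $L^2$, the function minimized in \eqref{eq:step} differs
by a constant from the surrogate
$P_{\gamma,\rho}(\bv)+L^2\|\bv-\bu\|^2-\|B(\bv-\bu)\|^2$; cf.\ \cite{DDD,KSW}.
Hence, for all $\bv$,
\begin{equation}\label{eq:surr}
 P_{\gamma,\rho}(\bu^+)+\big(1-\tfrac1\theta\big)L^2\|\bu^+-\bu\|^2
 \le P_{\gamma,\rho}(\bv)+L^2\|\bv-\bu\|^2-\|B(\bv-\bu)\|^2 .
\end{equation}
The choice $\bv=\bu$ shows that, for fixed $\rho$, the energies do not increase and
the step lengths tend to zero. If the iterates converge, we may pass to the limit
in \eqref{eq:surr}, because $J$ is lower semicontinuous. So the limit minimizes
its own surrogate and is a fixed point.

The next lemma is a penalized counterpart of the estimates for hard thresholding
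in \cite{JTK,LB}, where a squared condition number appears as well.

\begin{lemma}\label{lem:contract}
Let $w$ be an image and $\be=\iota w-\bu$. Suppose that
$L^2\|\be\|^2\le\nu(\|B\be\|^2+\beta)$ with $\nu\ge1$ and $\beta\ge0$. Then, for
every $K\ge1+4\nu^2$,
\[
 P_{\gamma,\rho}(\bu^+)\le\big(1-\tfrac1K\big)P_{\gamma,\rho}(\bu)+P_\gamma(w)+\beta .
\]
\end{lemma}

\begin{proof}
Taking $\bv=\iota w$ in \eqref{eq:surr} gives
\begin{equation}\label{eq:full}
 P_{\gamma,\rho}(\bu^+)\le P_\gamma(w)+L^2\|\be\|^2 .
\end{equation}
Next take $\bv=\bu+t\be$ with $t=1/(2\nu)$. Then $J(\bv)\le J(\bu)+J(w)$ and
\[
 F_\rho(\bv)=(1-t)F_\rho(\bu)+tF_\rho(\iota w)-t(1-t)\|B\be\|^2 .
\]
Since $F_\rho\ge0$, \eqref{eq:surr} and the hypothesis yield
\begin{align*}
 P_{\gamma,\rho}(\bu^+)
 &\le P_{\gamma,\rho}(\bu)+P_\gamma(w)-t\|B\be\|^2+t^2L^2\|\be\|^2\\
 &\le P_{\gamma,\rho}(\bu)+P_\gamma(w)+\beta-\frac{L^2\|\be\|^2}{4\nu^2}.
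\end{align*}
Multiply this by $4\nu^2$ and add \eqref{eq:full}. This proves the claim for
$K=1+4\nu^2$, and hence for larger $K$.
\end{proof}

By gluing, a lower bound for $A$ on images with few jumps passes to $B$.

\begin{lemma}\label{lem:transfer}
Let $\rho\ge\|A\|^2$ and let $\be$ be a tuple. Suppose that $\|Aw\|\ge c\|w\|$
whenever $J(w)\le C_0J(\be)$. Then $\kappa=\rho/c^2\ge1$ and
$L^2\|\be\|^2\le C\kappa\|B\be\|^2$.
\end{lemma}

\begin{proof}
Testing with a constant image gives $c\le\|A\|$, so $\kappa\ge1$. By
\eqref{eq:glue}, the hypothesis applies to the glued image $\hat e$. So
\eqref{eq:data} with $f=0$ gives
$c^2\|\hat e\|^2\le\|A\hat e\|^2\le C\|B\be\|^2$. Therefore
\[
 \|\be\|^2\le2S\|\hat e\|^2+2C_0q(\be)\le C(c^{-2}+\rho^{-1})\|B\be\|^2 .
\]
It remains to multiply by $L^2\le C\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For \emph{i.}, let $\be=\iota w-\bu$. We have
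$\rho q(\bu)=\rho q(\be)\le\|B\be\|^2$. By \eqref{eq:glue},
\[
 L^2\|\be\|^2\le2L^2\big(S\|w-\hat u\|^2+C_0q(\bu)\big)
 \le C\big(\rho\|w-\hat u\|^2+\|B\be\|^2\big).
\]
Apply Lemma~\ref{lem:contract} with $\bu^+=\bu$, $\nu=C$ and
$\beta=\rho\|w-\hat u\|^2$. It gives $P_{\gamma,\rho}(\bu)\le C(P_\gamma(w)+\beta)$,
and Theorem~\ref{thm:glue} yields the assertion.

From now on, let $w$ be a global minimizer of $P_\gamma$. Let $\nu=C\kappa\ge1$ be
the factor in Lemma~\ref{lem:transfer}, and fix $C_1$ such that
$K=C_1\kappa^2\ge1+4\nu^2$.

For \emph{ii.}, the two lemmas give
\begin{equation}\label{eq:rec}
 P_{\gamma,\rho}(\bu^{(n+1)})\le\big(1-\tfrac1K\big)P_{\gamma,\rho}(\bu^{(n)})
 +\min P_\gamma .
\end{equation}
We iterate this and apply Theorem~\ref{thm:glue}. If $\bu^{(0)}=\iota u_0$ with the
least squares solution $u_0$, then $c\|w-u_0\|\le\|A(w-u_0)\|\le\|Aw-f\|$ by
orthogonality. So \eqref{eq:full} gives
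$P_{\gamma,\rho}(\bu^{(1)})\le C\kappa\min P_\gamma$, and later steps do not increase
the energy.

For \emph{iii.}, put $\Phi_n=P_{\gamma_n,\rho}(\bu^{(n)})$ and
$b_n=(1-\frac1{2K})^n\|f\|^2$. We show by induction that
\begin{equation}\label{eq:ind}
 \Phi_n\le2Km\gamma_n,\qquad\Phi_n\le K\min P_\gamma+b_n .
\end{equation}
Both hold for $n=0$, since $\Phi_0=\|f\|^2$. Assume that they hold for $n$. Since
$\gamma_n\ge\gamma$, we have
$J(w)\le P_{\gamma_n}(w)/\gamma_n\le P_\gamma(w)/\gamma\le m$. Hence
$J(\iota w-\bu^{(n)})\le m+2Km\le3Km$, and Lemma~\ref{lem:transfer} applies.
Lemma~\ref{lem:contract} with the jump penalty $\gamma_n$ gives
\[
 \Phi_{n+1}\le P_{\gamma_n,\rho}(\bu^{(n+1)})
 \le\big(1-\tfrac1K\big)\Phi_n+P_{\gamma_n}(w)
 \le2Km\big(1-\tfrac1{2K}\big)\gamma_n .
\]
The right-hand side is at most $2Km\gamma_{n+1}$, which is the first bound for
$n+1$. If $\gamma_n>\gamma$, the right-hand side equals $b_{n+1}$. If
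$\gamma_n=\gamma$, the middle inequality is \eqref{eq:rec}. In both cases the second
bound follows. Since $P_{\gamma,\rho}(\bu^{(n)})\le\Phi_n$, \eqref{eq:ind} and
Theorem~\ref{thm:glue} complete the proof.
\end{proof}

\subsection{Convergence of the full sequence of Algorithm~\ref{alg:2}}
\label{sec:penalty}

For fixed $\rho$, the jump sets are frozen in \cite{WS,KSW} by means of a minimal
jump height. This height shrinks as $\rho$ grows. We show that a change of the
jump sets nevertheless costs a fixed amount of energy, while raising $\rho$ adds
only a finite amount in total. In this subsection, the constants in $O(\cdot)$ may
depend on the problem and on the run, but not on $k$.

\begin{proof}[Proof of Theorem~\ref{thm:penalty}]
Put $\varepsilon_k=\delta_k\sqrt{\rho_k}$ and
$\mathcal E_k=P_{\gamma,\rho_k}(\bu^{[k]})$.

(1) We estimate the disagreement of the copies. Let $U_k$ be the space of tuples
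whose directional jumps are among those of $\bu^{[k]}$, and let $\Pi_k$ be the
orthogonal projection onto $U_k$. In the last step of stage $k$, minimality in
\eqref{eq:step} gives $\bu^+=\Pi_k\bh$. Hence
\begin{equation}\label{eq:grad}
 \Pi_k\nabla F_{\rho_k}(\bu^{[k]})=2\Pi_k(L^2I-B^TB)(\bu-\bu^+)=O(\varepsilon_k).
\end{equation}
Let $U_k^0=\{\bv\in U_k:q(\bv)=0\}$, and write $\bu^{[k]}=\by_k+\bz_k$ with
$\by_k\in U_k^0$ and $\bz_k\perp U_k^0$. There are only finitely many possible
spaces $U_k$. So $q(\bz_k)\ge\sigma\|\bz_k\|^2$ with some $\sigma>0$ independent of
$k$. Testing \eqref{eq:grad} with $\bz_k$ gives
\[
 2\rho_kq(\bz_k)\le\big(O(\varepsilon_k)+\|\nabla G(\bu^{[k]})\|\big)\|\bz_k\| .
\]
Since $\|\nabla G(\bu^{[k]})\|^2=O(\mathcal E_k)$, we obtain
\begin{equation}\label{eq:dis}
 \sigma\|\bz_k\|^2\le q(\bz_k)=q(\bu^{[k]})=O\big((1+\mathcal E_k)/\rho_k^2\big).
\end{equation}

(2) We bound the energies. Let $\Delta_k$ be the sum of $L^2\|\bu^+-\bu\|^2$ over
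the steps of stage $k$. A reset lowers the energy, so \eqref{eq:surr} gives
\begin{equation}\label{eq:energy}
 \mathcal E_{k+1}+\big(1-\tfrac1\theta\big)\Delta_{k+1}
 \le\mathcal E_k+(\rho_{k+1}-\rho_k)\,q(\bu^{[k]}).
\end{equation}
The numbers $\xi_k=(\rho_{k+1}-\rho_k)/\rho_k^2=O(\rho_k^{-1}-\rho_{k+1}^{-1})$ are
summable. By \eqref{eq:dis} and \eqref{eq:energy},
$1+\mathcal E_{k+1}\le(1+O(\xi_k))(1+\mathcal E_k)$. So $\mathcal E_k$ is bounded.
It follows that $\|\bz_k\|=O(1/\rho_k)$ and $\sum_k\Delta_k<\infty$.

(3) We show that the jump sets freeze. On each $s$-run, $u_s^+$ equals the mean of
$h_s$. Suppose that two adjacent runs are separated by a jump of height $\lambda$.
Giving one of them the value of the other removes a jump and increases
$\|u_s^+-h_s\|^2$ by at most $|\Omega|\lambda^2$. Hence $\lambda\ge\eta/L$, where
$\eta^2=\gamma\min_s\omega_s/|\Omega|$.

Since $L$ increases to infinity, in all late stages this bound also holds for the
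input of every step, including the input $\iota w_0$. A late step which changes
the directional jump sets therefore has $L\|\bu^+-\bu\|\ge\eta/2$. By (2), there
are only finitely many such steps. If a reset occurs after the last of them, the
jump sets are those of $\iota w_0$ from then on. In either case they are
eventually constant. We drop the index of $U_k$, $U_k^0$ and $\Pi_k$.

(4) We prove convergence. Let $\mathcal N=\{\iota w\in U^0:Aw=0\}$. Every late
increment $\bu^+-\bu=-\Pi\nabla F_\rho(\bu)/(2L^2)$ is orthogonal to $\mathcal N$,
and all resets lead to the same tuple. So the projection of $\bu^{[k]}$ onto
$\mathcal N$ is eventually constant. The quadratic function $G$ is invariant under
translations in $\mathcal N$, and its Hessian is positive definite on
$U^0\cap\mathcal N^\perp$. Let $\iota u^*$ be the unique minimizer of $G$ on $U^0$
which has this projection onto $\mathcal N$.

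The gradient of $q$ is orthogonal to $U^0$. So \eqref{eq:grad} and
$\|\bz_k\|=O(1/\rho_k)$ show that the projection of $\nabla G(\by_k)$ onto $U^0$ is
$O(\varepsilon_k+1/\rho_k)$. For large $k$ we have
$\by_k-\iota u^*\in U^0\cap\mathcal N^\perp$. Hence
$\|\by_k-\iota u^*\|=O(\varepsilon_k+1/\rho_k)$, which gives the asserted rate.

(5) Let $w$ be close to $u^*$. Then $w$ has all the jumps of $u^*$. A further jump
costs at least $\gamma\min_s\omega_s$, which exceeds the change in the data term.
If there is no further jump, then $\iota w\in U^0$ and
$G(\iota w)\ge G(\iota u^*)$. So $u^*$ is a local minimizer. With the safeguard we
have $\mathcal E_k\le P_\gamma(w_0)$ for all $k$. By lower semicontinuity,
$P_\gamma(u^*)\le\liminf_k\mathcal E_k\le P_\gamma(w_0)$.
\end{proof}

\section{Examples}\label{sec:examples}

We give two families of problems which show the limits of the above bounds. In
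both, $d=S=2$, $r=1$ and $\gamma=\omega_1=\omega_2=c_{1,2}=1$. The copy $u_1$ is
responsible for the rows and $u_2$ for the columns. We shift the pixel indices
where convenient.

\paragraph{Comparison of gluing and projection.}
The projection of \cite[Procedure~1]{KSW} merges all runs which share a pixel and
averages over the resulting segments. So its output jumps only where $\bu$ has a
directional jump. This restriction can be expensive.

\begin{proposition}
Let $A=\mathrm{id}$ and fix $\rho>0$. For all large even $n$ there are data on an
$n\times(2n+1)$ grid such that
\[
 \min P_\gamma\ge\tfrac{11}{10}\min P_{\gamma,\rho}.
\]
For these data, the projection of any global minimizer of $P_{\gamma,\rho}$ has
Potts energy at least $\frac{n}{250(\rho+1)}\min P_\gamma$.
\end{proposition}

\begin{proof}
Number the rows by $i=1,\dots,n$ and the columns by $j=-n,\dots,n$. In row $i$,
mark the pixel in column $(-1)^i$. Let $\lambda>0$ satisfy
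$\lambda^2=1/(10(\rho+1))$. On unmarked pixels, put $f=0$ for $j\le0$ and
$f=\lambda$ for $j>0$. On marked pixels, let $f$ take one value which is so large
that every $w$ with $\|w-f\|^2\le n^3$ jumps across all $4n-2$ edges at marked
pixels. We have $\min P_\gamma\le P_\gamma(f)\le5n$.

Let $u_2=f$. Let $u_1=f$ except in column $0$ of the odd rows, where $u_1=\lambda$.
Each copy has at most $2n$ directional jumps, so
\[
 \min P_{\gamma,\rho}\le4n+(\rho+\tfrac12)\lambda^2n/2\le4.05\,n .
\]
For odd $i$, consider the path which follows row $i+1$ from column $-n$ to column
$0$, moves to row $i$, and follows it to column $n$. These $n/2$ paths are disjoint
and avoid the marked pixels. If $w$ is constant on such a path, its squared error
there is at least $n\lambda^2/2$, which exceeds $1$ for large $n$. Otherwise $w$ has
a jump on the path. Hence $\min P_\gamma\ge4n-2+n/2$, which gives the first claim.

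The projection $w$ of a global minimizer has at most $4.05\,n$ jumps. If
$\|w-f\|^2\le n^3$, then $w$ is constant on at least $0.45\,n-2\ge0.4\,n$ of the
paths. So in any case $P_\gamma(w)\ge n^2\lambda^2/5$, which gives the second claim.
\end{proof}

Global minimizers of $P_{\gamma,\rho}$ are fixed points, by \eqref{eq:surr}. So
Theorem~\ref{thm:main} is false with the projection in place of gluing, even for
$A=\mathrm{id}$.

\paragraph{Dependence on the condition number.}
The second family shows that, for arbitrary starting points, the exponent of
$\kappa$ in Theorem~\ref{thm:main} cannot be lowered.

\begin{proposition}
There are problems with invertible $A$, $\rho=\|A\|^2$ and arbitrarily large
condition number $\kappa$ of $A^TA$ for which Algorithm~\ref{alg:1} has a fixed
point $\bu$ with $P_\gamma(\hat u)\ge(\kappa/34)^2\min P_\gamma$.
\end{proposition}

\begin{proof}
Let $\Omega=\{1,\dots,n+2\}^2$. Put $\phi=(-1)^{i+j}/2$ on $\{1,2\}^2$ and
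$\psi=(-1)^{i+j}/n$ on $\{3,\dots,n+2\}^2$, both extended by zero. These images are
orthonormal. Let $A^TA$ be the identity on their orthogonal complement, and let it
have the matrix
\[
 \frac12\begin{pmatrix}1+\frac1{3n}&1\\1&1\end{pmatrix}
\]
in the basis $\phi,\psi$. This matrix has determinant $1/(12n)$, and its largest
eigenvalue lies in $[1,7/6]$. So $12n\le\kappa\le17n$. Also $L^2\ge\|B\|^2\ge2\rho>1$.

Let $f=A(3n\phi)$ and $u=3n\psi$. Then $A^T(f-Au)=\phi/2$. For $\bu=\iota u$ we thus
get $h_1=h_2=u+\phi/(4L^2)$. On a line meeting the support of $\phi$, these data
have mean zero and squared norm less than the jump penalty $1/L^2$. So the
univariate minimizer is zero. On any other line the data equal $u$, whose jumps
have height at least $3$. Since each pixel lies on at most two edges of the line,
omitting $l\ge1$ of these jumps causes a squared error of at least $9l/4>l/L^2$. So
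the minimizer is $u$.

Hence $\iota u$ is a fixed point, and $\hat u=u$. Finally,
$P_\gamma(u)\ge J(u)=2n^2$, whereas $P_\gamma(3n\phi)=8$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Counting the jumps of each direction on a separate copy of the image changes the
optimal Potts energy by at most a constant factor once $\rho\ge\|A\|^2$. This holds
on grids of any size, and the gluing procedure realizes the bound in near-linear
time. As a result, iterative Potts minimization admits global energy bounds. For
lower bounded operators and arbitrary starting points, the approximation factor is
of the exact order $\kappa^2$. The penalty method converges as a whole sequence for
every operator, and a safeguard carries the global bounds over to its limit.

The best constant in Theorem~\ref{thm:glue}\,ii.\ remains open. For the planar
four-neighborhood it is at least $11/10$, while our proof gives a much larger
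value. We have not evaluated the gluing procedure numerically.

{\small
\begin{thebibliography}{99}

\bibitem{BTW} W.~Bian, H.~Tao, and F.~Wu. A safeguarded accelerated proximal ADMM
algorithm for solving structured cardinality penalized optimization problems.
arXiv:2610.14559, 2026.

\bibitem{BVZ} Y.~Boykov, O.~Veksler, and R.~Zabih. Fast approximate energy
minimization via graph cuts. \emph{IEEE Trans. Pattern Anal. Mach. Intell.},
23:1222--1239, 2001.

\bibitem{DDD} I.~Daubechies, M.~Defrise, and C.~De~Mol. An iterative thresholding
algorithm for linear inverse problems with a sparsity constraint. \emph{Comm. Pure
Appl. Math.}, 57:1413--1457, 2004.

\bibitem{DCL} E.~De~Giorgi, M.~Carriero, and A.~Leaci. Existence theorem for a
minimum problem with free discontinuity set. \emph{Arch. Ration. Mech. Anal.},
108:195--218, 1989.

\bibitem{ES} B.~Efron and C.~Stein. The jackknife estimate of variance.
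\emph{Ann. Statist.}, 9:586--596, 1981.

\bibitem{FG} Z.~Fan and L.~Guan. Approximate $\ell_0$-penalized estimation of
piecewise-constant signals on graphs. \emph{Ann. Statist.}, 46:3217--3245, 2018.

\bibitem{FKLW} F.~Friedrich, A.~Kempe, V.~Liebscher, and G.~Winkler. Complexity
penalized M-estimation: fast computation. \emph{J. Comput. Graph. Statist.},
17:201--224, 2008.

\bibitem{Fr} M.~Friedrich. A piecewise Korn inequality in $SBD$ and applications to
embedding and density results. \emph{SIAM J. Math. Anal.}, 50:3842--3918, 2018.

\bibitem{JTK} P.~Jain, A.~Tewari, and P.~Kar. On iterative hard thresholding methods
for high-dimensional M-estimation. In \emph{Advances in Neural Information
Processing Systems 27}, 2014.

\bibitem{KSW} L.~Kiefer, M.~Storath, and A.~Weinmann. Iterative Potts minimization
for the recovery of signals with discontinuities from indirect measurements -- the
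multivariate case. \emph{Found. Comput. Math.}, 21:649--694, 2021. arXiv:1812.00862.

\bibitem{KT} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for
classification problems with pairwise relationships: metric labeling and Markov
random fields. \emph{J. ACM}, 49:616--639, 2002.

\bibitem{LLS} J.~Lellmann, F.~Lenzen, and C.~Schn\"orr. Optimality bounds for a
variational relaxation of the image partitioning problem. \emph{J. Math. Imaging
Vision}, 47:239--257, 2013.

\bibitem{LB} H.~Liu and R.~Foygel Barber. Between hard and soft thresholding: optimal
iterative thresholding algorithms. \emph{Inf. Inference}, 9:899--933, 2020.

\bibitem{LZ} Z.~Lu and Y.~Zhang. Sparse approximation via penalty decomposition
methods. \emph{SIAM J. Optim.}, 23:2448--2478, 2013.

\bibitem{MS} D.~Mumford and J.~Shah. Optimal approximations by piecewise smooth
functions and associated variational problems. \emph{Comm. Pure Appl. Math.},
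42:577--685, 1989.

\bibitem{RX} H.~Ren and G.~Xiao. An augmented Lagrangian method with exact
multipliers for non-separable composite $\ell_0$-$\ell_2$ regularization.
arXiv:2607.05073, 2026.

\bibitem{SWD} M.~Storath, A.~Weinmann, and L.~Demaret. Jump-sparse and sparse
recovery using Potts functionals. \emph{IEEE Trans. Signal Process.},
62:3654--3666, 2014.

\bibitem{SWFU} M.~Storath, A.~Weinmann, J.~Frikel, and M.~Unser. Joint image
reconstruction and segmentation using the Potts model. \emph{Inverse Problems},
31:025003, 2015.

\bibitem{WS} A.~Weinmann and M.~Storath. Iterative Potts and Blake--Zisserman
minimization for the recovery of functions with discontinuities from indirect
measurements. \emph{Proc. R. Soc. A}, 471:20140638, 2015.

\bibitem{XF} S.~Xu and Z.~Fan. Iterative Alpha Expansion for estimating
gradient-sparse signals from linear measurements. arXiv:1905.06097, 2019.

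\bibitem{XFN} S.~Xu, Z.~Fan, and S.~Negahban. Tree-projected gradient descent for
estimating gradient-sparse parameters on graphs. arXiv:2006.01662, 2020.

\bibitem{ZXQ} P.~Zhang, N.~Xiu, and H.~Qi. A proximal point semismooth Newton
algorithm for structural composite cardinality optimization. arXiv:2607.02926, 2026.

\end{thebibliography}
}

\end{document}
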